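\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of output feedback stabilization for the linearized
Korteweg--de Vries equation with right endpoint controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Batal and \"Ozsar\i{} on the linearized
Korteweg--de Vries (KdV) equation on an interval of any length, with sensors at
the left endpoint and controllers at the right. The theorem says that, for
compatible $H^6$ data and small damping parameters, the plant and its
backstepping observer are wellposed and decay exponentially in $L^2$, while
their difference decays in $H^3$. Our proof rests on the observation that the
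backstepping transformation is the exponential $e^{-\lambda M}$ of one
elementary Volterra operator. This makes its invertibility and the smallness of
the trace term immediate, and the target system follows from a commutator
identity. The observer is handled by transposition, and one semigroup lemma
gives the regularity and the decay estimates, with the original rates. The
proof needs neither the successive approximation analysis of the kernel model
nor the theory of nonhomogeneous boundary value problems.
\end{abstract}

\section{Introduction}
This paper concerns the linearized KdV equation on $\Omega=(0,L)$ with two
inputs at the right endpoint:
\begin{equation}\label{plant}
\begin{cases}
u_t+u_x+u_{xxx}=0\quad\text{in }\Omega\times(0,T),\\
u(0,t)=0,\quad u(L,t)=U(t),\quad u_x(L,t)=V(t),\\
u(\cdot,0)=u_0.
\end{cases}
\end{equation}
The equation describes long waves of small amplitude in a channel. With
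$U=V=0$ the $L^2$ norm cannot grow, but at the critical lengths found by Rosier
\cite{Rosier} it need not tend to zero. The usual example is the steady state
$1-\cos x$ for $L=2\pi$.

\"Ozsar\i{} and Batal \cite{OB} stabilized \eqref{plant} by state feedback for
every $L$. Their transformation is $u\mapsto u-\int_0^xk(x,y)u(y)\,dy$, where
$k$ solves
\begin{equation}\label{kEq}
\begin{cases}
k_{xxx}+k_{yyy}+k_x+k_y=-\lambda k,\\
k(x,x)=k(x,0)=0,\quad k_x(x,x)=\frac{\lambda}{3}x
\end{cases}
\end{equation}
on $\Delta=\{0\le y\le x\le L\}$. It creates a damping term of strength
$\lambda$, together with an unwanted trace term whose coefficient is
$k_y(x,0)$. The damping prevails when $\lambda>0$ is small. Since this feedback
requires the whole state, it leads to the following question.

\begin{prob}\label{problem}
Can \eqref{plant} be stabilized exponentially when only $u_x(0,t)$ and
$u_{xx}(0,t)$ are measured?
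\end{prob}

Batal and \"Ozsar\i{} \cite{BO} answered it with the observer
\begin{equation}\label{observer}
\begin{cases}
\hat u_t+\hat u_x+\hat u_{xxx}+P(u-\hat u)=0,\\
\hat u(0,t)=0,\quad \hat u(L,t)=U(t),\quad \hat u_x(L,t)=V(t),\\
\hat u(\cdot,0)=\hat u_0,
\end{cases}
\end{equation}
where $Pv=v'(0)P_1+v''(0)P_2$, and the controllers
\begin{equation}\label{controllers}
U(t)=\int_0^Lk(L,y)\hat u(y,t)\,dy,\qquad
V(t)=\int_0^Lk_x(L,y)\hat u(y,t)\,dy.
\end{equation}
The gains are $P_1=p_y(\cdot,0)$ and $P_2=-p(\cdot,0)$, where $p$ solves
\begin{equation}\label{pEq}
\begin{cases}
p_{xxx}+p_{yyy}+p_x+p_y=\tilde\lambda p,\\
p(x,x)=p(L,y)=0,\quad p_x(x,x)=\frac{\tilde\lambda}{3}(L-x)
\end{cases}
\end{equation}
on $\Delta$, with a second small parameter $\tilde\lambda>0$. The error
$\tilde u=u-\hat u$ obeys
\begin{equation}\label{error}
\begin{cases}
\tilde u_t+\tilde u_x+\tilde u_{xxx}=P\tilde u,\\
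\tilde u(0,t)=\tilde u(L,t)=\tilde u_x(L,t)=0,\\
\tilde u(\cdot,0)=\tilde u_0:=u_0-\hat u_0.
\end{cases}
\end{equation}

We reprove their theorem for the same controllers and the same observer. The
idea is as follows. Put $Q=\partial_x^3+\partial_x$. Its commutator with
multiplication by $x$ is $3\partial_x^2+1$, so the Volterra operator
\[
M=(3\partial_x^2+1)^{-1}x
\]
satisfies $QM-MQ=I$ up to a boundary term. Hence $e^{-\lambda M}$ conjugates
$Q$ to $Q+\lambda$, again up to a boundary term. We show that this exponential
is exactly the transformation defined by \eqref{kEq}.

\subsection{Further remarks on the literature}
For a controller at the left endpoint, backstepping was carried out by Cerpa
and Coron \cite{CC}, and output feedback by Marx and Cerpa \cite{MC}. Coron and
L\"u \cite{CL} obtained rapid stabilization from the right Neumann condition at
noncritical lengths.

The proof in \cite{BO} imports three lemmas from \cite{OB}: existence of $k$,
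invertibility of the transformation, and smallness of $k_y(\cdot,0)$. The first
and third come from an iteration whose $n$th term is split into $4^n$ monomials
with inductively estimated coefficients. Wellposedness is then obtained from
the nonhomogeneous boundary value theory of Bona, Sun and Zhang \cite{BSZ}, a
contraction argument and continuation. Decay uses several energy estimates,
Gagliardo--Nirenberg inequalities and a second order multiplier. The later
papers \cite{BOY,OY} extend this scheme to higher order Schr\"odinger
equations. Here the exponential formula replaces the three imported lemmas, and
Lemma~\ref{semigroup} with Duhamel's formula replaces the remaining steps.

Several ingredients of our proof are known. The target systems, their basic
$L^2$ inequality and the reflection relating $p$ to $k$ come from \cite{OB,BO}.
Duality between backstepping controllers and observers goes back at least to
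\cite{SK}. The semigroup approach and the multiplier $xu$ are used in
\cite{Rosier}, and the smoothing mechanism is Kato's \cite{Kato}. Exponentiating
a commutator identity is the classical passage from the Heisenberg relation to
the Weyl relation. We have not found the exponential formula for the solution
of \eqref{kEq} in the literature. No result of the papers named so far is
assumed in the proofs.

\subsection{Preliminaries, notation, and main result}
Functions are real valued and $s$ is a nonnegative integer. We write
$(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2=L^2(\Omega)$, and $\|\cdot\|_s$ for the norm of $H^s=H^s(\Omega)$. Let
$X_T^s=C([0,T];H^s)\cap L^2(0,T;H^{s+1})$. The constant in $\lesssim$ depends
neither on $T$ nor on the initial data. For a kernel $\eta$ on $\Delta$ put
\[
(\Upsilon_\eta\varphi)(x)=\int_0^x\eta(x,y)\varphi(y)\,dy.
\]
If $\eta$ is smooth, then
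$(\Upsilon_\eta\varphi)'=\eta(x,x)\varphi+\Upsilon_{\eta_x}\varphi$, so
$\Upsilon_\eta$ is bounded on every $H^s$.

We use two textbook facts about a linear operator $A$ in $L^2$
\cite[\S1.4 and \S4.2]{Pazy}.
\begin{itemize}
\item[(S1)] (Lumer--Phillips.) Suppose that
$(A\varphi,\varphi)\le-\gamma\|\varphi\|^2$ on $D(A)$ and that $\nu-A$ is onto
for some $\nu>-\gamma$. Then $D(A)$ is dense, and $A$ generates a
$C_0$-semigroup with $\|e^{tA}\|\le e^{-\gamma t}$.
\item[(S2)] For a generator $A$, call
$w(t)=e^{tA}w_0+\int_0^te^{(t-\tau)A}f(\tau)\,d\tau$ the mild solution with
data $(w_0,f)$. If $w_0\in D(A)$ and $f\in C^1([0,T];L^2)$, then $w$ is the
unique classical solution of $w_t=Aw+f$, $w(0)=w_0$, and $w_t$ is the mild
solution with data $(Aw_0+f(0),f_t)$.
\end{itemize}

For $b\in L^2$ define
\[
D_b=\{\varphi\in H^3:\ \varphi(0)=\varphi(L)=0,\ \varphi'(L)=(b,\varphi)\}.
\]
Set $\tilde b=p_x(L,\cdot)$, $\hat w_0=(I-\Upsilon_k)\hat u_0$ and
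$\tilde w_0=(I-\Upsilon_p)^{-1}\tilde u_0$. The compatibility conditions are
\begin{equation}\label{compa}
\hat w_0\in D_0,\qquad \tilde w_0\in D_{\tilde b},\qquad
Q\tilde w_0\in D_{\tilde b}.
\end{equation}

\begin{thm}\label{main}
Let $L,T,\lambda,\tilde\lambda>0$. Problems \eqref{kEq} and \eqref{pEq} have
unique solutions $k,p\in C^\infty(\Delta)$. For $u_0,\hat u_0\in H^6$, the
system \eqref{plant}, \eqref{observer}, \eqref{error} with the controllers
\eqref{controllers} has a solution
$(u,\hat u,\tilde u)\in X_T^3\times X_T^3\times X_T^6$ if and only if
\eqref{compa} holds, and this solution is unique. Put
\[
\alpha=\tilde\lambda-\tfrac12\|p_x(L,\cdot)\|^2,\qquad
\beta=\lambda-\tfrac12\|k_y(\cdot,0)\|^2,
\]
and fix $\kappa\le\beta$ with $\kappa<\alpha$. For $t\in[0,T]$ the solution
satisfies
\begin{align}
\|u(t)\|&\lesssim\big(\|\hat u_0\|+\|u_0-\hat u_0\|_3\big)e^{-\kappa t}
   +\|u_0-\hat u_0\|e^{-\alpha t},\label{d1}\\
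\|\hat u(t)\|&\lesssim\big(\|\hat u_0\|+\|u_0-\hat u_0\|_3\big)e^{-\kappa t},
   \label{d2}\\
\|u(t)-\hat u(t)\|&\lesssim\|u_0-\hat u_0\|e^{-\alpha t},\label{d3}\\
\|u(t)-\hat u(t)\|_3&\lesssim\|u_0-\hat u_0\|_3\,e^{-\alpha t}.\label{d4}
\end{align}
If $\lambda$ and $\tilde\lambda$ are small, then $\alpha,\beta>0$, so one can
take $\alpha>\kappa>0$. It suffices that $\mu Le^{\mu L^2/3}<6$ for
$\mu=\max(\lambda,\tilde\lambda)$.
\end{thm}

\begin{rem}
This is \cite[Theorem~4]{BO} with two points made explicit. First, the
parameters are chosen small in the proof given there, although the statement
does not mention it. Second, in place of \eqref{compa}, that statement only
asks $u_0$, $\tilde w_0$ and $Q\tilde w_0$ to vanish at both endpoints. Read
literally, this is not enough. Since $k_y(L,L)=-\lambda L/3\neq0$, there is
$u_0=\hat u_0\in C_c^\infty(\Omega)$ with $U(0)\ne0=u_0(L)$, and then no
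solution is continuous in $H^3$. As \eqref{compa} is necessary,
Theorem~\ref{main} covers all data for which the conclusion in \cite{BO} can
hold. Both points are stated in the same way in \cite[Theorem~1.5]{OY}.
\end{rem}

\section{Linearized model}

\subsection{Backstepping transformations}
Define
\[
\sigma(x)=\frac1{\sqrt3}\sin\frac{x}{\sqrt3},\qquad m(x,y)=y\,\sigma(x-y),
\qquad M=\Upsilon_m.
\]
Thus $g=M\varphi$ is the solution of $3g''+g=x\varphi$, $g(0)=g'(0)=0$. Put
\[
E_\lambda=e^{-\lambda M},\qquad a_\lambda=\int_0^\lambda E_\mu\sigma\,d\mu.
\]
The operator $E_\lambda$ is an automorphism of every $H^s$, with inverse
$E_{-\lambda}$, and it leaves $\varphi(0)$ and $\varphi'(0)$ unchanged. Since
$\|M\|\le\|m\|_{L^2(\Delta)}\le L^2/6$ and $\|\sigma\|^2\le L/3$,
\begin{equation}\label{small}
\|a_\lambda\|^2\le\tfrac13\lambda^2L\,e^{\lambda L^2/3}\qquad(\lambda>0).
\end{equation}

\begin{lem}\label{commutator}
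If $\varphi\in H^3$ and $\varphi(0)=0$, then
\begin{equation}\label{intertwine}
(Q+\lambda)E_\lambda\varphi=E_\lambda Q\varphi+\varphi'(0)\,a_\lambda.
\end{equation}
\end{lem}

\begin{proof}
Let $g=M\varphi\in H^5$ and $r=Qg-MQ\varphi-\varphi$. Then
\[
3r''+r=Q(x\varphi)-xQ\varphi-(3\varphi''+\varphi)=0.
\]
The equation for $g$ gives $g''(0)=g'''(0)=0$ and $3g''''(0)=2\varphi'(0)$.
Hence $r(0)=0$ and $r'(0)=-\varphi'(0)/3$, so $r=-\varphi'(0)\sigma$. That is,
\[
(QM-MQ)\varphi=\varphi-\varphi'(0)\sigma.
\]
Applying this identity to $E_\mu\varphi$, we find
\[
\frac{d}{d\mu}E_{\lambda-\mu}QE_\mu\varphi
=E_{\lambda-\mu}(MQ-QM)E_\mu\varphi
=-E_\lambda\varphi+\varphi'(0)E_{\lambda-\mu}\sigma.
\]
Integration from $0$ to $\lambda$ gives \eqref{intertwine}.
\end{proof}

The next lemma identifies $E_\lambda$ with the transformation of \cite{OB,BO}.

\begin{lem}\label{kernel}
We have $E_\lambda=I-\Upsilon_k$, where $k$ is the unique smooth solution of
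\eqref{kEq}. Moreover $k_y(\cdot,0)=a_\lambda$.
\end{lem}

\begin{proof}
The kernel of $M^j$ is $y\,\sigma_j(x,y)$, where $\sigma_1=\sigma(x-y)$ and
$\sigma_{j+1}(x,y)=\int_y^xm(x,\xi)\sigma_j(\xi,y)\,d\xi$. These functions are
entire, and $|\sigma_j|\le C_R^j$ for complex $|x|,|y|\le R$. So
$E_\lambda=I-\Upsilon_k$ with the entire kernel
\begin{equation}\label{series}
k(x,y)=-y\sum_{j\ge1}\frac{(-\lambda)^j}{j!}\,\sigma_j(x,y).
\end{equation}
The first term is $\lambda y\sigma(x-y)$ and the others are $O(|x-y|^2)$, which
gives the boundary conditions in \eqref{kEq}. From
$\sigma_j(\cdot,0)=M^{j-1}\sigma$ we get $k_y(\cdot,0)=a_\lambda$. For
$\varphi\in C_c^\infty(0,x)$, identity \eqref{intertwine} at the point $x$
reads $\int_0^x(\mathcal Lk+\lambda k)\varphi\,dy=0$, where
\[
\mathcal L=\partial_x^3+\partial_y^3+\partial_x+\partial_y
=(\partial_x^2-\partial_x\partial_y+\partial_y^2+1)(\partial_x+\partial_y).
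\]
Thus $k$ solves \eqref{kEq}.

For uniqueness, let $d$ be the difference of two smooth solutions, extended by
zero to $[0,L]^2$. Both $d$ and its tangential derivative $d_x+d_y$ vanish on
the diagonal together with their gradients. By the factorization,
$(\mathcal L+\lambda)d=0$ in $\mathcal D'(\Omega^2)$. Equivalently,
$(Q+\lambda)\Upsilon_d\varphi=\Upsilon_dQ\varphi$ for all
$\varphi\in C_c^\infty(\Omega)$. The continuous kernel
$h(\cdot,y)=E_{-\lambda}d(\cdot,y)$ vanishes for $y\ge x$ and for $y=0$.
Applying \eqref{intertwine} to
$\Upsilon_h\varphi=E_{-\lambda}\Upsilon_d\varphi$, which is zero near $0$, we
obtain $Q\Upsilon_h\varphi=\Upsilon_hQ\varphi$, that is, $\mathcal Lh=0$. So
$h_x+h_y$ is a distribution solution in $\Omega^2$ of a homogeneous elliptic
equation with constant coefficients. Such solutions are real analytic
\cite[Theorem~8.6.1]{Hor}. This one is zero for $y>x$, hence everywhere.
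Together with $h(x,0)=0$, this gives $h=0$ and so $d=0$.
\end{proof}

The reflection $\eta^\flat(x,y)=\eta(L-y,L-x)$ turns \eqref{kEq}, with
parameter $\tilde\lambda$, into \eqref{pEq}, and conversely. Hence \eqref{pEq}
has the unique smooth solution $p=\tilde k^\flat$, where
$I-\Upsilon_{\tilde k}=E_{\tilde\lambda}$. In particular
\begin{equation}\label{reflect}
\tilde b(x)=-a_{\tilde\lambda}(L-x),\qquad
P_1(x)=-\tilde k_x(L,L-x),\qquad P_2(x)=-\tilde k(L,L-x).
\end{equation}

\begin{lem}\label{transpose}
The operator $S=I-\Upsilon_p$ is an automorphism of every $H^s$. It maps
$D_{\tilde b}$ onto $D_0$, and $(Q-P)Sw=S(Q+\tilde\lambda)w$ for
$w\in D_{\tilde b}$.
\end{lem}

\begin{proof}
For the pairing $\langle f,g\rangle=\int_0^Lf(L-x)g(x)\,dx$, the transpose of
$\Upsilon_\eta$ is $\Upsilon_{\eta^\flat}$. So $S$ is the transpose of
$E_{\tilde\lambda}$, and $S=\exp(-\tilde\lambda\Upsilon_{m^\flat})$ is
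invertible on $H^s$. Since $p(x,x)=p(L,y)=0$, the function $v=Sw$ satisfies
$v(0)=w(0)$, $v(L)=w(L)$ and $v'(L)=w'(L)-(\tilde b,w)$. Thus
$SD_{\tilde b}=D_0$.

Let $w\in D_{\tilde b}$, $v=Sw$, and $\varphi=E_{-\tilde\lambda}\psi$ with
$\psi\in C_c^\infty(\Omega)$. Then $\varphi(0)=\varphi'(0)=0$. By
\eqref{reflect}, the conditions $\psi(L)=\psi'(L)=0$ say that
$\varphi(L)=-\langle P_2,\varphi\rangle$ and
$\varphi'(L)=-\langle P_1,\varphi\rangle$. Integration by parts therefore gives
\[
\langle v,Q\varphi\rangle
=\langle Qv,\varphi\rangle+v'(0)\varphi'(L)+v''(0)\varphi(L)
=\langle(Q-P)v,\varphi\rangle.
\]
On the other hand, by \eqref{intertwine},
\[
\langle v,Q\varphi\rangle=\langle w,E_{\tilde\lambda}Q\varphi\rangle
=\langle w,(Q+\tilde\lambda)\psi\rangle
=\langle(Q+\tilde\lambda)w,\psi\rangle
=\langle S(Q+\tilde\lambda)w,\varphi\rangle.
\]
These $\varphi$ are dense in $L^2$, and the identity follows.
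\end{proof}

\subsection{Wellposedness}\label{sec:wp}
One family of operators covers both target systems. For $a\in C^\infty[0,L]$ and
$b\in L^2$, define $A=A[\lambda,a,b]$ by
\[
A\varphi=-(Q+\lambda)\varphi+\varphi'(0)\,a,\qquad D(A)=D_b.
\]

\begin{lem}\label{semigroup}
Let $\gamma=\lambda-\frac12\|a\|^2-\frac12\|b\|^2$ and $\nu>-\gamma$.
\begin{itemize}
\item[(i)] $A$ generates a $C_0$-semigroup on $L^2$ with
$\|e^{tA}\|\le e^{-\gamma t}$.
\item[(ii)] $(\nu-A)^{-1}$ is bounded from $H^s$ to $H^{s+3}$ for every $s$.
\item[(iii)] Mild solutions with $w_0\in L^2$ and $f\in C([0,T];L^2)$ belong to
$X_T^0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\varphi\in D_b$ and $\rho=1+\theta x$ with $\theta\in\{0,1\}$. Integration
by parts gives
\[
2(Q\varphi,\rho\varphi)=3\theta\|\varphi'\|^2-\theta\|\varphi\|^2
+\varphi'(0)^2-\rho(L)(b,\varphi)^2.
\]
Since $2\varphi'(0)(a,\rho\varphi)-\varphi'(0)^2\le(a,\rho\varphi)^2$, it
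follows that
\begin{equation}\label{energy}
2(A\varphi,\rho\varphi)+3\theta\|\varphi'\|^2
\le\theta\|\varphi\|^2-2\lambda(\varphi,\rho\varphi)
+(a,\rho\varphi)^2+\rho(L)(b,\varphi)^2.
\end{equation}

With $\theta=0$ we get $(A\varphi,\varphi)\le-\gamma\|\varphi\|^2$. Hence the
map
\[
H^{s+3}\to H^s\times\mathbb R^3,\qquad
\varphi\mapsto\big((Q+\lambda+\nu)\varphi-\varphi'(0)a,\ \varphi(0),\
\varphi(L),\ \varphi'(L)-(b,\varphi)\big)
\]
is injective. It is a compact perturbation of the isomorphism
$\varphi\mapsto(\varphi''',\varphi(0),\varphi(L),\varphi'(L))$, so it is an
isomorphism by the Fredholm alternative. This proves (ii), and (S1) gives (i).

With $\theta=1$, inequality \eqref{energy} shows that classical solutions
satisfy
\[
\frac{d}{dt}(w,\rho w)+3\|w_x\|^2\le C\|w\|^2+\|f\|^2.
\]
By Gronwall's inequality,
$\|w\|_{X_T^0}\le C_T\big(\|w_0\|+\|f\|_{L^2(0,T;L^2)}\big)$. Approximating
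$(w_0,f)$ by data as in (S2) gives (iii).
\end{proof}

We now prove the wellposedness part of Theorem~\ref{main}. Set
\[
\tilde A=A[\tilde\lambda,0,\tilde b],\qquad \hat A=A[\lambda,a_\lambda,0].
\]
The corresponding values of $\gamma$ are $\alpha$ and $\beta$. Fix
$\nu>\max(-\alpha,-\beta)$, and change variables by $\tilde u=S\tilde w$ and
$\hat w=E_\lambda\hat u$. Since $k(x,x)=0$, the boundary conditions of
\eqref{observer} with the controllers \eqref{controllers} say exactly that
$\hat w(t)\in D_0$. By Lemmas~\ref{commutator} and~\ref{transpose}, for
functions in $C([0,T];H^3)$ the systems \eqref{error} and \eqref{observer} are
therefore equivalent to
\begin{equation}\label{cascade}
\tilde w_t=\tilde A\tilde w,\qquad \hat w_t=\hat A\hat w+f,\qquad
f=-E_\lambda PS\tilde w,
\end{equation}
with initial values $\tilde w_0$ and $\hat w_0$. The plant is then solved by
$u=\hat u+\tilde u$. Condition \eqref{compa} reads
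\begin{equation}\label{compa2}
\hat w_0\in D(\hat A),\qquad \tilde w_0\in D(\tilde A^2).
\end{equation}

Assume \eqref{compa2}. By Lemma~\ref{semigroup}(ii) and (iii),
\[
\tilde w=e^{t\tilde A}\tilde w_0
=(\nu-\tilde A)^{-2}e^{t\tilde A}(\nu-\tilde A)^2\tilde w_0\in X_T^6.
\]
Its equation gives $\tilde w\in C^1([0,T];H^3)$. Since $P$ is bounded from
$H^3$ to every $H^s$, we have $f\in C^1([0,T];H^1)$. By (S2), the second
equation in \eqref{cascade} has a unique classical solution, and both $\hat w$
and $\hat w_t$ are mild solutions. They lie in $X_T^0$ by (iii), so (ii) gives
\[
\hat w=(\nu-\hat A)^{-1}(\nu\hat w-\hat w_t+f)\in X_T^3.
\]
Thus $(u,\hat u,\tilde u)\in X_T^3\times X_T^3\times X_T^6$.

Conversely, a solution in this class gives a classical solution of
\eqref{cascade}, so it is unique. Moreover $\hat w\in C([0,T];H^3)$ and
$\tilde w\in C^1([0,T];H^3)$ take values in the closed subspaces $D_0$ and
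$D_{\tilde b}$ of $H^3$. Hence $\hat w_0\in D_0$ and
$\tilde w_0,\tilde w_t(0)\in D_{\tilde b}$, which is \eqref{compa2}.

\subsection{Stabilization}\label{sec:stab}
Lemma~\ref{semigroup}(i) and (ii) give
$\|\tilde w(t)\|\le e^{-\alpha t}\|\tilde w_0\|$ and
\[
\|\tilde w(t)\|_3\lesssim\|e^{t\tilde A}(\nu-\tilde A)\tilde w_0\|
\lesssim e^{-\alpha t}\|\tilde w_0\|_3.
\]
As $S$ is an automorphism of $L^2$ and of $H^3$, these are \eqref{d3} and
\eqref{d4}. It also follows that
$\|f(t)\|\lesssim e^{-\alpha t}\|\tilde u_0\|_3$. Since $\kappa\le\beta$ and
$\kappa<\alpha$, Duhamel's formula yields
\[
\|\hat w(t)\|\lesssim e^{-\kappa t}\|\hat w_0\|
+\|\tilde u_0\|_3\int_0^te^{-\kappa(t-\tau)}e^{-\alpha\tau}\,d\tau
\le\Big(\|\hat w_0\|+\frac{\|\tilde u_0\|_3}{\alpha-\kappa}\Big)e^{-\kappa t}.
\]
This proves \eqref{d2}, and \eqref{d1} follows from $u=\hat u+\tilde u$.
Finally, $\beta=\lambda-\frac12\|a_\lambda\|^2$ and, by \eqref{reflect},
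$\alpha=\tilde\lambda-\frac12\|a_{\tilde\lambda}\|^2$. By \eqref{small}, both
are positive under the stated condition on $\lambda$ and $\tilde\lambda$. The
proof of Theorem~\ref{main} is complete. \qed

\section{Stabilization with one controller and one measurement}
Batal and \"Ozsar\i{} also treat the case in which $V=0$ and the term
containing $P_1$ is removed from the observer \cite[Section~4]{BO}.
Lemma~\ref{semigroup} covers this case too. Keep the notation
$P_1=p_y(\cdot,0)$ and the same change of variables. We have
$\tilde u_x(0,t)=\tilde w_x(0,t)$, and $V=0$ becomes
$\hat w_x(L,t)=-(k_x(L,\cdot),E_{-\lambda}\hat w(t))$. So the two equations in
\eqref{cascade} hold with
\[
\tilde A=A[\tilde\lambda,-S^{-1}P_1,\tilde b],\qquad
\hat A=A[\lambda,a_\lambda,-E_{-\lambda}^*k_x(L,\cdot)],\qquad
f=-\tilde u_{xx}(0,t)E_\lambda P_2,
\]
where the star denotes the $L^2$ adjoint. For $H^6$ data satisfying
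\eqref{compa2} with these operators, the arguments of Sections~\ref{sec:wp}
and~\ref{sec:stab} give the same regularity and the estimates
\eqref{d1}--\eqref{d4}, with $\alpha$ and $\beta$ replaced by
\[
\alpha-\tfrac12\|S^{-1}P_1\|^2\qquad\text{and}\qquad
\beta-\tfrac12\|E_{-\lambda}^*k_x(L,\cdot)\|^2.
\]
By \eqref{series}, these numbers are $\tilde\lambda-O(\tilde\lambda^2)$ and
$\lambda-O(\lambda^2)$, so they are positive for small parameters.

\section{Conclusion}
The transformations used in \cite{OB,BO} to control the KdV equation from the
right form a one-parameter group, generated by a Volterra operator with a sine
kernel. One commutator identity and its transpose reduce the closed loop to a
triangular system of two semigroups. For compatible data and small parameters,
this answers Problem~\ref{problem} at every length, with the controllers,
regularity and decay rates of \cite{BO}. The argument also gives uniqueness of
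the kernels and an explicit admissible range for the parameters.

\begin{thebibliography}{99}

\bibitem{BO} A.~Batal and T.~\"Ozsar\i, Output feedback stabilization of the
linearized Korteweg--de Vries equation with right endpoint controllers,
arXiv:1804.05682.

\bibitem{BOY} A.~Batal, T.~\"Ozsar\i{} and K.~C.~Y\i lmaz, Stabilization of
higher order Schr\"odinger equations on a finite interval: Part~I,
arXiv:1908.11180.

\bibitem{BSZ} J.~L.~Bona, S.~M.~Sun and B.-Y.~Zhang, A nonhomogeneous
boundary-value problem for the Korteweg--de Vries equation posed on a finite
domain, \emph{Comm. Partial Differential Equations} 28 (2003), 1391--1436.

\bibitem{CC} E.~Cerpa and J.-M.~Coron, Rapid stabilization for a
Korteweg--de Vries equation from the left Dirichlet boundary condition,
\emph{IEEE Trans. Automat. Control} 58 (2013), 1688--1695.

\bibitem{CL} J.-M.~Coron and Q.~L\"u, Local rapid stabilization for a
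Korteweg--de Vries equation with a Neumann boundary control on the right,
\emph{J. Math. Pures Appl.} 102 (2014), 1080--1120.

\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I}, 2nd ed., Springer, 1990.

\bibitem{Kato} T.~Kato, On the Cauchy problem for the (generalized)
Korteweg--de Vries equation, in \emph{Studies in Applied Mathematics},
Adv. Math. Suppl. Stud. 8, Academic Press, 1983, 93--128.

\bibitem{MC} S.~Marx and E.~Cerpa, Output feedback stabilization of the
Korteweg--de Vries equation, \emph{Automatica} 87 (2018), 210--217.

\bibitem{OB} T.~\"Ozsar\i{} and A.~Batal, Pseudo-backstepping and its
application to the control of Korteweg--de Vries equation from the right
endpoint on a finite domain, arXiv:1801.07206.

\bibitem{OY} T.~\"Ozsar\i{} and K.~C.~Y\i lmaz, Stabilization of higher order
Schr\"odinger equations on a finite interval: Part~II, arXiv:2102.02095.

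\bibitem{Pazy} A.~Pazy, \emph{Semigroups of Linear Operators and Applications
to Partial Differential Equations}, Springer, 1983.

\bibitem{Rosier} L.~Rosier, Exact boundary controllability for the
Korteweg--de Vries equation on a bounded domain, \emph{ESAIM Control Optim.
Calc. Var.} 2 (1997), 33--55.

\bibitem{SK} A.~Smyshlyaev and M.~Krstic, Backstepping observers for a class of
parabolic PDEs, \emph{Systems Control Lett.} 54 (2005), 613--625.

\end{thebibliography}
\end{document}
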